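# Mesh-Dependent Lower Bounds for Modulus-Based Matrix Splitting Methods with Arbitrary Splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a modulus-based method can solve a complementarity problem whose matrix is the discrete Laplacian with mesh size $h$ and whose diagonal source term has slopes in $[0,d]$, $d\le1$. The method may use any splittings, parameter matrices, and earlier iterates, provided that its matrices are chosen in advance. Only evaluations of the modulus are counted. We study the worst-case cost of reducing the error by a fixed power of $h$, as $h\to0$. For the five-point matrix, at least order $h^{-1}\sqrt{\log(1/h)}$ evaluations are needed, even without a source term and arbitrarily close to a strictly complementary solution. Near such solutions, and for $d\le h$, we construct a method that attains this order, which is below the usual square-root condition number bound. For fixed $d>0$, and for the seven-point matrix, the exact order is $h^{-1}\log(1/h)$. It is attained from every initial vector by the one-step AOR method of Xie and Xu, with red–black ordering and suitable parameters.

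## 1. Introduction

We study the nonlinear complementarity problem (NCP) of finding $u\in\mathbb R^n$ with

$$u\ge0,\qquad F(u)=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1}$$

Here $A$ is symmetric positive definite, and $\Phi$ is *admissible*: its components $\Phi_i=\Phi_i(u_i)$ are differentiable and satisfy $0\le\Phi_i'\le d$. The solution $u^*$ exists and is unique. When $A$ is a discrete Laplacian, (1) is an obstacle problem.

Modulus-based methods rewrite (1) as an equation containing an absolute value and solve one linear system per step. Bai [1] introduced the splitting framework for linear problems, and source terms were added in [2, 3]; see [4] for a recent review. Xie and Xu [5] carried a variant due to Wu and Li [6] over to (1). Their experiments, including one with the five-point matrix, led them to suggest that the iteration count might not depend on the dimension. They also proposed two-step versions as a way to gain efficiency.

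For $\Phi=0$ and condition number $\kappa$, the optimally scaled modulus method has convergence factor at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [1, 7]. Nesterov's projected method [8] has a rate of the same order and allows a source term. For the Laplacian, these results guarantee an error reduction $h^\gamma$ in $O(h^{-1}\log(1/h))$ steps. They leave open whether a better splitting, perhaps dense, nonsymmetric, or varying with the step, could remove the dependence on $h$.

The lower bounds we know do not settle this. Those in [8, 9] count gradients or products with $A$, whereas a splitting may use $A^{-1}$ itself. The framework of [10] is stationary and assumes simultaneously triangularizable coefficients. The mesh dependence studied in [11] concerns active set methods.

We prove a lower bound in which all linear algebra fixed in advance is free. Near a strictly complementary solution, $k$ steps produce a polynomial of degree $k$ in the indicator of the active set. After averaging over active sets, this polynomial must approximate the generating function of the number of sites visited by a random walk. We then give two convergence results. For error reduction $h^\gamma$, with $\gamma>0$ fixed and $h\to0$, the outcome is as follows.

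| Matrix | Slope bound | Exact order | Attained |
|---|---|---|---|
| five-point | $0\le d\le h$ | $h^{-1}\sqrt{\log(1/h)}$ | locally, by a multistage method |
| five-point | fixed $d\in(0,1]$ | $h^{-1}\log(1/h)$ | globally, by the method of [5] |
| seven-point | $0\le d\le1$ | $h^{-1}\log(1/h)$ | globally, by the method of [5] |

The first row concerns local convergence only. It includes linear problems and discretized source terms, for which $d=O(h^2)$.

Several ideas are borrowed. The averaging is the polynomial method of Boolean and quantum complexity [12, 13], and the order $\sqrt{n\log n}$ parallels the small-error bound for the OR function [14]. Lemma 5 follows Newman and Rivlin [15]. The construction for Theorem 3 was suggested by the electrical view of span programs [16] and uses tools from domain decomposition [17]. Theorem 4 builds on Young's optimal parameter [18]; see also [19] for two-block acceleration in unconstrained least squares.

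Section 2 defines the class of methods. Section 3 proves the lower bounds, and Section 4 proves the matching convergence theorems.

## 2. Multistage Modulus-Based Iteration Method

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^TAx$. Minima of vectors are componentwise. The letters $c,C$ denote positive absolute constants unless a subscript shows a dependence. A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries.

The *grid matrix* in dimension $\nu\in\{2,3\}$ is indexed by $\{1,\dots,m\}^\nu$. It has diagonal entries $2\nu$, entries $-1$ between neighbours, and zeros elsewhere. We put $h=1/(m+1)$.

**Lemma 1** (see [8]). *If $f$ is convex on $\mathbb R^n$ and $H=\nabla f$ is $L$-Lipschitz, then*

$$f(u')-f(u)\le H(u')^T(u'-u)-\tfrac1{2L}\|H(u')-H(u)\|^2,$$
$$(H(u')-H(u))^T(u'-u)\ge\tfrac1L\|H(u')-H(u)\|^2 .$$

**Lemma 2** (Chebyshev; see [18]). *Let $0<a<b$ and $\tau=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. The minimum of $\max_{[a,b]}|\pi|$ over real polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$ lies between $\tau^k$ and $2\tau^k$.*

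For a positive diagonal matrix $\Omega$, let

$$R_\Omega(u)=\min(\Omega u,F(u))=\tfrac12\big(\Omega u+F(u)-|F(u)-\Omega u|\big).$$

Given a splitting $A=M-N$, the iteration of [5] is

$$(\Omega+M)u^{k+1}=Nu^k+|(A-\Omega)u^k+\Phi(u^k)+q|-q-\Phi(u^k).$$

Subtracting $(\Omega+M)u^k$ from both sides gives

$$u^{k+1}=u^k-2(\Omega+M)^{-1}R_\Omega(u^k). \tag{2}$$

We allow a much larger class.

**Method 1** ($k$-stage scheme). Choose real $n\times n$ matrices $P_{ji}$ and positive diagonal matrices $\Omega_i$. They may depend on $A$, $d$, and the target accuracy, but not on $q$, $\Phi$, or the iterates. Given $u^0$, compute

$$u^{j+1}=u^0-\sum_{i=0}^{j}P_{ji}R_{\Omega_i}(u^i),\qquad j=0,\dots,k-1. \tag{3}$$

Each stage evaluates one vector modulus. The class contains:

(i) iteration (2), with any splitting and parameter matrix;

(ii) its two-step, multisplitting, and nonstationary versions, with exact or linear inner solvers;

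(iii) methods with prescribed momentum, including Nesterov's projected method.

It excludes methods that adapt their matrices to the active set and methods that solve complementarity problems on coarse grids. A sweep that updates the moduli sequentially counts as several stages.

A solution is *strictly complementary* if $u^*+F(u^*)>0$. Let $K_{\rm loc}(\varepsilon)$ be the least $k$ for which some $k$-stage scheme satisfies

$$\limsup_{u^0\to u^*}\frac{\|u^k-u^*\|}{\|u^0-u^*\|}\le\varepsilon \tag{4}$$

for every admissible $\Phi$ and every $q$ with a strictly complementary solution. Define $K_{\rm glob}(\varepsilon)$ by requiring $\|u^k-u^*\|\le\varepsilon\|u^0-u^*\|$ for all admissible $\Phi$ and all $q,u^0$. Then $K_{\rm loc}\le K_{\rm glob}$.

For an index set $S$, let $E$ be the diagonal matrix of its indicator.

**Lemma 3.** *A scheme satisfies (4) for all these problems if and only if the recursion*

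$$e^{j+1}=e^0-\sum_{i=0}^jP_{ji}J_ie^i,\qquad J_i=E\Omega_i+(I-E)(A+\Delta), \tag{5}$$

*gives $\|e^k\|\le\varepsilon\|e^0\|$ for all $S$, all $e^0$, and all diagonal $\Delta$ with entries in $[0,d]$. Moreover, $K_{\rm loc}(\varepsilon^j)\le jK_{\rm loc}(\varepsilon)$ for every integer $j\ge1$.*

*Proof.* At a strictly complementary solution, $R_{\Omega_i}$ vanishes and has derivative $J_i$, where $S$ is the zero set of $u^*$ and $\Delta=\Phi'(u^*)$. Thus (5) is the derivative of (3). Every pair $(S,\Delta)$ occurs: take $\Phi(u)=\Delta u$ and $u^*=(I-E)\mathbf 1$, and choose $q$ so that $F(u^*)=E\mathbf 1$. Finally, repeating a scheme $j$ times gives a scheme whose derivative is the $j$th power of the original one. $\square$

## 3. Lower Bound Theory

Let $\mu$ be the smallest eigenvalue of $A$, and let $v$ be a corresponding unit eigenvector. Let $Z_S$ be the inverse of the principal submatrix of $A$ on the complement of $S$, extended by zeros. For $0\le p\le1$, put

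$$G(p)=\mathbb E\,[\mu\,v^TZ_Sv],$$

where each index belongs to $S$ independently with probability $p$.

**Lemma 4.** *If $K_{\rm loc}(\varepsilon)=k$, then some polynomial of degree at most $k$ differs from $G$ by at most $\varepsilon$ on $[0,1]$.*

*Proof.* In (5), take $\Delta=0$ and $e^0=\mu Z_Sv$. Then $\|e^0\|\le1$ and $J_ie^0=\mu(I-E)v$ for all $i$. The vectors $x^j=e^0-e^j$ satisfy $x^0=0$ and

$$x^{j+1}=\sum_{i=0}^jP_{ji}\big(\mu(I-E)v-J_ix^i\big).$$

Each $J_i$ is affine in $E$. By induction, $x^j$ is a polynomial of degree at most $j$ in the diagonal entries of $E$. Hence $\mathbb E[v^Tx^k]$ is a polynomial of degree at most $k$ in $p$. For every $S$,

$$|\mu v^TZ_Sv-v^Tx^k|=|v^Te^k|\le\varepsilon .$$

Taking expectations proves the lemma. $\square$

**Lemma 5.** *Let $Y$ be a bounded nonnegative integer random variable, and let $k,\ell,b$ be positive integers. Suppose that a polynomial of degree at most $k$ differs from $\mathbb E(1-p)^Y$ by at most $\varepsilon$ on $[0,1]$. If*

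$$4\varepsilon<24^{-\ell}\,\mathbb P(Y\ge\ell b),$$

*then $k>\ell\sqrt b/4$.*

*Proof.* Let $X$ be a sum of $Y$ steps, independent of each other and of $Y$, that equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The substitution $p=(1-\cos\phi)/2$ turns $\mathbb E(1-p)^Y$ into

$$f(\phi)=\sum_j\mathbb P(X=j)e^{\mathrm ij\phi}.$$

This function is within $\varepsilon$ of a trigonometric polynomial of degree at most $k$.

Let $\sigma_N$ be the Fejér operator, with multipliers $\max(1-|j|/N,0)$. The operator $\mathcal V=2\sigma_{2k}-\sigma_k$ has norm at most 3 in the maximum norm. Its multipliers lie in $[0,1]$, equal 1 for $|j|\le k$, and vanish for $|j|\ge2k$. Therefore

$$\mathbb P(|X|\ge2k)\le(f-\mathcal Vf)(0)\le4\varepsilon. \tag{6}$$

A sum of $b$ steps has second moment $b/2$ and fourth moment at most $3b^2/4$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt b/2$ with probability at least $1/24$. When $Y\ge\ell b$, split $X$ into $\ell$ such sums and a symmetric remainder. Counting both signs gives

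$$\mathbb P(|X|\ge\ell\sqrt b/2)\ge24^{-\ell}\,\mathbb P(Y\ge\ell b)>4\varepsilon .$$

By (6), $2k>\ell\sqrt b/2$. $\square$

**Theorem 1.** *Let $A$ be an irreducible Stieltjes matrix of order $n\ge2$, and let $d\ge0$. Let $\Gamma$ be the largest diagonal entry of the pseudoinverse of $A-\mu I$. Suppose that an integer $\ell\ge\log n$ satisfies*

$$\theta:=\ell\|v\|_\infty^2+\mu\Gamma\le\tfrac12 .$$

*Then*

$$K_{\rm loc}(\varepsilon)\ge\frac{\log(1/\varepsilon)}{112\sqrt\theta}\qquad\text{for } e^{-7\ell}\le\varepsilon<1 .$$

*Proof.* Put $a=2\max_ia_{ii}$, $W=I-A/a$, and $\rho=1-\mu/a\ge\frac12$. A Stieltjes matrix satisfies $A\preceq2\operatorname{diag}(A)$, so $W$ is positive semidefinite as well as entrywise nonnegative. By the Perron–Frobenius theorem, we may take $v>0$.

Let $X_0,X_1,\dots$ be the Markov chain with transition probabilities $W_{ij}v_j/(\rho v_i)$, started in its stationary distribution $(v_i^2)$. With $\Pi=I-E$, summation over paths gives

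$$v^T\Pi(W\Pi)^tv=\rho^t\,\mathbb P(X_0,\dots,X_t\notin S).$$

Since $Z_S=a^{-1}\sum_{t\ge0}\Pi(W\Pi)^t$, we have

$$\mu v^TZ_Sv=\sum_{t\ge0}(1-\rho)\rho^t\,\mathbb P(X_0,\dots,X_t\notin S).$$

Let $T$ be independent of the chain, with $\mathbb P(T\ge t)=\rho^t$ for integers $t\ge0$. Let $Y$ be the number of distinct states among $X_0,\dots,X_T$. Averaging over $S$ yields

$$G(p)=\mathbb E(1-p)^Y. \tag{7}$$

We next bound the tail of $Y$. Fix $t=\lceil\ell a/\mu\rceil$, and let $Y_t$ count the distinct states among $X_0,\dots,X_{t-1}$. A chain started at $i$ spends, on average,

$$\sum_{s<t}\rho^{-s}(W^s)_{ii}\le tv_i^2+a\Gamma$$

of its first $t$ times at $i$. Indeed, in the spectral expansion, an eigenvalue $\lambda>\mu$ of $A$ contributes a geometric sum bounded by $a/(\lambda-\mu)$.

The stationary chain spends on average $tv_i^2$ of these times at $i$. By the Markov property at the first visit, it visits $i$ with probability at least $tv_i^2/(t\|v\|_\infty^2+a\Gamma)$. Summing over $i$, we obtain $\mathbb EY_t\ge\ell/\theta$.

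Put $b=\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$. Since $Y_t\le n$,

$$\mathbb P(Y_t\ge\ell b)\ge\frac{\ell}{2\theta n}\ge\frac1n\ge e^{-\ell}.$$

Also $\mathbb P(T\ge t-1)\ge(1-\mu/a)^{\ell a/\mu}\ge4^{-\ell}$. Hence $\mathbb P(Y\ge\ell b)\ge(4e)^{-\ell}$. As $4e^{-7\ell}<(96e)^{-\ell}$, Lemmas 4 and 5 and (7) give

$$K_{\rm loc}(e^{-7\ell})\ge\frac{\ell}{8\sqrt\theta}.$$

Finally, apply Lemma 3 with $j=\lceil7\ell/\log(1/\varepsilon)\rceil\le14\ell/\log(1/\varepsilon)$. $\square$

**Theorem 2.** *Fix $\gamma>0$. Let $A$ be the grid matrix, with $h$ sufficiently small in terms of $\gamma$. For $0\le d\le1$ and $h^\gamma\le\varepsilon\le\frac12$,*

$$K_{\rm loc}(\varepsilon)\ge c_\gamma\,\frac{\log(1/\varepsilon)}h\times\begin{cases}\sqrt{d+1/\log(1/h)},&\nu=2,\\[2pt] 1,&\nu=3.\end{cases} \tag{8}$$

*Proof.* The eigenvalues of $A$ are

$$\lambda_j=4\sum_{s=1}^\nu\sin^2(j_s\pi h/2),\qquad j\in\{1,\dots,m\}^\nu .$$

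The orthonormal sine eigenvectors have squared entries at most $(2h)^\nu$. We have $\mu\le\nu\pi^2h^2$. For $j\ne(1,\dots,1)$,

$$\lambda_j-\mu\ge(4\|j\|_\infty^2-\pi^2)h^2\ge\|j\|_\infty^2h^2 .$$

It follows that $\Gamma\le\nu2^\nu h^{\nu-2}\sum_{s=2}^ms^{\nu-3}$. Thus $\Gamma\le8\log(1/h)$ for $\nu=2$, and $\Gamma\le24$ for $\nu=3$.

Take $\ell=\lceil(3+\gamma)\log(1/h)\rceil$. Then $\theta\le C_\gamma h^2\log(1/h)$ for $\nu=2$, and $\theta\le C_\gamma h^2$ for $\nu=3$. Theorem 1 gives (8) with $d$ replaced by zero on the right.

The term $d$ comes from the classical Chebyshev argument. For $d>0$, take $S=\emptyset$, $\Delta=tI$, and $e^0=v$ in (5). Then $v^Te^k$ is a polynomial of degree at most $k$ in $\mu+t$. It equals 1 at $\mu+t=0$, because then $J_iv=0$. By Lemma 2 on $[\mu,\mu+d]$, we have $\varepsilon\ge e^{-2k\sqrt{\mu/d}}$. Hence $K_{\rm loc}(\varepsilon)\ge\frac12\sqrt{d/\mu}\,\log(1/\varepsilon)$. The larger of the two bounds gives (8). $\square$

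In particular, on the five-point matrix, a scheme that always halves the error needs at least $c\sqrt{n/\log n}$ stages for large $n$. The experiments in [5] use one particular pattern for $q$, and their nearly constant counts cannot hold uniformly in $q$ and $u^0$.

**Remark 1.** The proof uses only problems whose slopes outside $S$ have a common value $t$. The source terms $u/(1+u)$ and $\arctan u$ of [5] attain every slope $t\in(0,1)$ at some $u>0$, and the endpoints follow by continuity in (5). So (8), with $d=1$, holds for either fixed source term, even if the scheme is designed for it.

**Remark 2.** Up to its constant, (8) holds for any error measure that is equivalent to the Euclidean error near $u^*$ within a fixed power of $h$. To see this, repeat the scheme $O(\log(1/h)/\log(1/\varepsilon))$ times, so that the Euclidean error is reduced by the factor $h$, and apply (8). This covers the energy norm, the maximum norm, and the residual $\|R_I(u)\|$ used in [5].

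## 4. Convergence Theory

We first show that the factor $1/\log(1/h)$ in (8) cannot be removed. A single active node in the plane has small capacity, so its constraint can be given a small weight. Differences between nearby active nodes are controlled by additional local constraints.

Let $\nu=2$, and let $h$ be sufficiently small. Extend grid vectors by zero to $\mathbb Z^2$. Then $x^TAx$ equals $\mathcal D(x)$, the sum of the squared differences along all edges. Put

$$r=\lceil h^{-1/4}\rceil,\qquad\eta=1/\log r,\qquad\text{so that}\quad h\le r^{-2}\le\eta\le1 .$$

For $o\in r\mathbb Z^2$, let $Q_o$ be the set of lattice points in $o+[-r,r)^2$. Call $o$ *inner* if $Q_o$ lies in the grid. Set $w_i=1$ if node $i$ belongs to some $Q_o$ with $o$ not inner, and $w_i=\eta$ otherwise.

We use vectors $\xi=(x,z)$, with $x\in\mathbb R^n$ and one scalar $z_o$ for each inner $o$. Let $\mathcal A=A\oplus r^{-2}I$, and let $\bar x_o$ be the mean of $x$ on $Q_o$. Define $\mathcal C_S\xi$ to have the entries

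$$\sqrt{w_i}\,x_i\quad(i\in S),\qquad x_i-\bar x_o-z_o\quad(o\text{ inner},\ i\in S\cap Q_o). \tag{9}$$

The squares form four families of disjoint sets, according to the parities of $o/r$. After padding with zeros, $\mathcal C_S$ is therefore a fixed linear map into $(\mathbb R^n)^5$, followed by $E$ on each component.

**Lemma 6.** *For all $S$ and $\xi$, the following statements hold.*

(i) *$\|\mathcal C_S\xi\|^2\le C\eta h^{-2}\|\xi\|_{\mathcal A}^2$.*

(ii) *There is $\xi'=(x',z')$ with $\mathcal C_S\xi'=\mathcal C_S\xi$ and $\|\xi'\|_{\mathcal A}^2+h\|x'\|^2\le C\|\mathcal C_S\xi\|^2$.*

*Proof.* Let $\mathcal D_o$ be the part of $\mathcal D$ from edges inside $Q_o$. Each node and each edge lies in at most four squares. The Cauchy–Schwarz inequality along paths in $Q_o$ gives

$$(x_i-\bar x_o)^2\le4r\,\mathcal D_o(x),\qquad i\in Q_o. \tag{10}$$

Hence the second group in (9) contributes at most $Cr^3\mathcal D(x)+Cr^2\|z\|^2\le Cr^4\|\xi\|_{\mathcal A}^2$. Nodes in non-inner squares lie within $2r$ steps of the boundary along a grid line, so they contribute at most $Cr^2\mathcal D(x)$. The other nodes contribute at most $\eta\|x\|^2\le\eta\mathcal D(x)/\mu$. Since $\mu\ge8h^2$ and $r^4\le C/h$, part (i) follows.

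For (ii), write $\mathcal N(x)=\mathcal D(x)+r^{-2}\|x\|^2$. On $\mathbb Z^2$, define

$$\psi(i)=\max\{0,\ 1-\eta\log\max(1,\|i\|_\infty)\}.$$

Summing over the shells $\|i\|_\infty=s$, we find

$$\mathcal N(\psi)\le C\eta^2\sum_{s=1}^{r}\frac1s+Cr^{-2}\Big(1+\eta^2\sum_{s=1}^{r}s\log^2\frac rs\Big)\le C\eta .$$

Let $\mathcal O$ be the set of inner $o$ for which $s_o:=|S\cap Q_o|$ is positive. For $o\in\mathcal O$, put $y_o=\bar x_o+z_o$, and put $y_o=0$ otherwise. From $y_o^2\le2x_i^2+2(x_i-y_o)^2$ we get

$$\eta\sum_{o\in\mathcal O}s_oy_o^2\le8\|\mathcal C_S\xi\|^2. \tag{11}$$

The functions

$$\chi_o(i)=\prod_{s=1}^2\max(0,1-|i_s-o_s|/r),\qquad o\in r\mathbb Z^2,$$

form a partition of unity. Each $\chi_o$ is supported in $Q_o$ and changes by at most $1/r$ along an edge. For $o\in\mathcal O$, let $\psi_o=\max_{i\in S\cap Q_o}\psi(\cdot-i)$. Since $\mathcal N$ is subadditive under pointwise maxima,

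$$\mathcal N(\chi_o\psi_o)\le C\mathcal N(\psi_o)\le Cs_o\eta .$$

Set $x''=\sum_{o\in\mathcal O}y_o\chi_o\psi_o$. Bounded overlap and (11) give $\mathcal N(x'')\le C\|\mathcal C_S\xi\|^2$.

For $i\in S$, we have $x_i''=\sum_o\chi_o(i)y_o$, and so

$$(x_i-x_i'')^2\le\sum_o\chi_o(i)(x_i-y_o)^2 .$$

The inner terms are bounded by the second group in (9). The remaining terms total at most $x_i^2$ and occur only if $w_i=1$. Thus $\|E(x-x'')\|\le\|\mathcal C_S\xi\|$. The vector $x'=x''+E(x-x'')$ therefore agrees with $x$ on $S$ and satisfies $\mathcal N(x')\le C\|\mathcal C_S\xi\|^2$.

Finally, take $z_o'=y_o-\bar x_o'$ for $o\in\mathcal O$, and $z_o'=0$ otherwise. Then $\mathcal C_S\xi'=\mathcal C_S\xi$, and

$$r^{-2}\|z'\|^2\le2\eta\sum_{o\in\mathcal O}y_o^2+2\mathcal N(x').$$

Together with (11) and $h\le r^{-2}$, this proves (ii). $\square$

**Theorem 3.** *For the five-point matrix, with $0\le d\le h$ and $h$ sufficiently small,*

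$$K_{\rm loc}(\varepsilon)\le C\,\frac{\log(1/(h\varepsilon))}{h\sqrt{\log(1/h)}},\qquad0<\varepsilon<1 .$$

*Proof.* We work with the linear recursion (5). Replace $\Delta$ by $(I-E)\Delta$, which leaves every $J_i$ unchanged, and put $A_\Delta=A+\Delta$.

Call a vector *available* if it is a linear function, independent of $S$ and $\Delta$, of the residuals already evaluated. If $x$ is available, the next residual can be evaluated at $e^0+x$. Two evaluations, with $\Omega=I$ and $\Omega=2I$, make $E(e^0+x)$ and $(I-E)A_\Delta(e^0+x)$ available. Subtracting the values for $x=0$ gives $Ex$ and $(I-E)A_\Delta x$. Also

$$\Delta x=(I-E)A_\Delta x-Ax+EAx .$$

So multiplication by $E$ or $\Delta$ costs $O(1)$ stages, and fixed linear maps cost none.

First replace $e^0$ by $(I-E)e^0$. We now describe a round that reduces an error $e$ with $Ee=0$. The vector $f=(I-E)A_\Delta e$ can be made available. Let $\tilde\xi=(\tilde x,\tilde z)$ minimize

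$$\tfrac12\|\xi\|_{\mathcal A}^2+\tfrac12x^T\Delta x-f^Tx\quad\text{subject to}\quad\mathcal C_S\xi=0 .$$

The constraints say that $Ex=0$ and $z_o=-\bar x_o$ for $o\in\mathcal O$. Eliminating $z$ adds the form $r^{-2}\sum_{o\in\mathcal O}\bar x_o^2$ to $x^TA_\Delta x$. By (10), this form is at most $16r^{-1}x^TA_\Delta x$ on $\ker E$. Without it, the minimizer would be $e$. Hence

$$\|e-\tilde x\|_{A_\Delta}\le16r^{-1}\|e\|_{A_\Delta}. \tag{12}$$

To approximate $\tilde x$, put

$$\mathcal T\xi=(\mathcal C_S\xi,\Delta^{1/2}x),\qquad\mathcal H=\mathcal T\mathcal A^{-1}\mathcal T^T+(0\oplus I),\qquad\hat f=(f,0).$$

The space $\mathcal X=\operatorname{range}(\mathcal C_S)\oplus\mathbb R^n$ is invariant under $\mathcal H$. The optimality conditions read

$$\tilde\xi=\mathcal A^{-1}(\hat f-\mathcal T^T\zeta),\qquad\mathcal H\zeta=\mathcal T\mathcal A^{-1}\hat f,\qquad\zeta\in\mathcal X. \tag{13}$$

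By Lemma 6(i) and $d\le h$, we have $\|\mathcal H\|\le C\eta h^{-2}$. For a lower bound, let $\omega=(\lambda,\sigma)\in\mathcal X$. Choose $\xi'$ by Lemma 6(ii) with $\mathcal C_S\xi'=\lambda$. Then

$$\|\lambda\|^2=\omega^T\mathcal T\xi'-\sigma^T\Delta^{1/2}x'\le\|\omega\|_{\mathcal H}\big(\|\xi'\|_{\mathcal A}^2+h\|x'\|^2\big)^{1/2}\le C\|\omega\|_{\mathcal H}\|\lambda\| .$$

Also $\|\sigma\|\le\|\omega\|_{\mathcal H}$. Thus the spectrum of $\mathcal H$ on $\mathcal X$ lies in $[c,C\eta h^{-2}]$, for every $S$ and $\Delta$.

Lemma 2 now gives a single polynomial $\pi$, of degree $O(h^{-1}\sqrt{\log(1/h)})$, such that $|1-t\pi(t)|\le\tau:=\mu/(9r)$ on this interval. Replace $\zeta$ in the first equation of (13) by $\pi(\mathcal H)\mathcal T\mathcal A^{-1}\hat f$, and call the resulting first component $\hat x$. Then

$$\|\hat x-\tilde x\|_A\le\tau\|\zeta\|_{\mathcal H}\le\tau\|f\|_{A^{-1}} .$$

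Since $\|A_\Delta\|\le9$, this implies $\|(I-E)(\hat x-\tilde x)\|_{A_\Delta}\le r^{-1}\|e\|_{A_\Delta}$. By (12), the update $e\leftarrow e-(I-E)\hat x$ multiplies $\|e\|_{A_\Delta}$ by at most $17/r\le h^{1/5}$. It also preserves $Ee=0$.

No product with $\Delta^{1/2}$ is required. All dual vectors that occur have the form $(\lambda,\Delta^{1/2}s)$, and we store $(\lambda,s)$. Indeed,

$$\mathcal H(\lambda,\Delta^{1/2}s)=(\mathcal C_S\xi,\Delta^{1/2}(x+s)),\qquad\xi=(x,z)=\mathcal A^{-1}\big(\mathcal C_S^T\lambda+(\Delta s,0)\big).$$

A round therefore takes $O(h^{-1}\sqrt{\log(1/h)})$ stages. After $j$ rounds, the Euclidean error is at most $3\mu^{-1/2}h^{j/5}\|e^0\|$. Taking $j=O(\log(1/(h\varepsilon))/\log(1/h))$ and applying Lemma 3 proves the theorem. $\square$

For the other two rows of the table, the one-step iteration (2) is sufficient. We use the AOR splitting of [5] with a small $\alpha$ and, on fine grids, with $\beta$ close to 4.

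**Theorem 4.** *Let*

$$A=a\begin{pmatrix}I&-B^T\\-B&I\end{pmatrix},\qquad a>0,\quad\|B\|<1,$$

*and let $-L$ be its strictly lower triangular part. Put*

$$s=\sqrt{1-\|B\|^2},\quad\alpha=\frac1{16+8d/a},\quad\beta=\frac4{1+s},\quad\Omega=\frac a\alpha I,\quad M=\frac{aI-\beta L}\alpha .$$

*For every admissible $\Phi$ and all $q,u^0$, iteration (2) satisfies*

$$\|u^k-u^*\|\le\frac C{s\sqrt\alpha}\Big(1-\frac{\alpha s}{12}\Big)^k\|u^0-u^*\| .$$

*Proof.* Write $H=\alpha F/a=\nabla f$, with $f(u^*)=0$, and put $\|e\|_*^2=e^TAe/a$. Then $H$ is $\frac18$-Lipschitz and $f-\frac\alpha2\|\cdot\|_*^2$ is convex. Subscripts 1 and 2 denote the two blocks. A prime denotes the next iterate, and $\delta\phi=\phi'-\phi$ for any quantity $\phi$. Set

$$u=(x,y),\quad R=\min(u,H)=(-p,g),\quad\bar u=u-R,\quad w=H-R .$$

The vectors $\bar u$ and $w$ are nonnegative and have disjoint supports. With $\sigma=1/(1+s)$, $z=\sigma Bp$, and $r=g-z$, iteration (2) becomes

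$$\delta x=p,\qquad\delta y=b:=2z-g=z-r .$$

In particular, $x'=\bar u_1\ge0$. We may therefore assume $x\ge0$ by starting at $k=1$. Note that $\|z\|^2\le(1-s)\|p\|^2$ and $\|\delta z\|\le\|\delta p\|$.

We first show that

$$U=f-H_2^Tg+\|p\|^2+\tfrac14\|r\|^2$$

decreases. For the first block, $H_1^Tp=-\|p\|^2-w_1^Tx$. Moreover, $w_1'^Tp'=-w_1'^Tx'\le0$ and $w_1^Tp'=w_1^Tx''\ge0$. Hence $p'^T\delta H_1\le-p'^T\delta p$, which is equivalent to

$$2p^T\delta H_1\le-\delta\|p\|^2-\|\delta p\|^2-2\,\delta p^T\delta H_1. \tag{14}$$

For the second block, $b=\delta\bar u_2+\delta g$ and $w_2'^T\delta\bar u_2\le0$. Therefore

$$H_2'^Tb-\delta(w_2^Tg)\le g'^Tb-g^T\delta w_2=g^Tb+2z^T\delta g-g^T\delta H_2. \tag{15}$$

The three terms on the right satisfy

$$\begin{aligned}
g^Tb&=\|z\|^2-\|r\|^2,\\
2z^T\delta g&=\delta(\|g\|^2-\|r\|^2)-\|\delta z\|^2-2r'^T\delta z,\\
-g^T\delta H_2&\le p^T\delta H_1-8\|\delta H\|^2-2r^T\delta H_2 .
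\end{aligned}$$

The last line uses $g=b+2r$ and Lemma 1. That lemma also gives $\delta f\le H_1'^Tp+H_2'^Tb-4\|\delta H\|^2$. Combining these relations with (14) and (15), we obtain

$$\begin{aligned}
\delta U\le{}&-s\|p\|^2-w_1^Tx-\tfrac14\|r\|^2-\tfrac34\|r'\|^2-\|\delta z\|^2-\|\delta p\|^2-12\|\delta H\|^2\\
&-2r'^T\delta z-2\,\delta p^T\delta H_1-2r^T\delta H_2 .
\end{aligned}$$

The three cross terms are at most

$$\tfrac34\|r'\|^2+\tfrac43\|\delta z\|^2,\qquad\tfrac23\|\delta p\|^2+\tfrac32\|\delta H_1\|^2,\qquad\tfrac18\|r\|^2+8\|\delta H_2\|^2,$$

respectively. Thus

$$\delta U\le-s\|p\|^2-w_1^Tx-\tfrac18\|r\|^2. \tag{16}$$

Next we compare $U$ with the error $e=u-u^*$. We have $f(\bar u)\le f(u)-H^TR+\frac1{16}\|R\|^2$ and $\|R\|^2\le3\|p\|^2+2\|r\|^2$. Since $\bar u\ge0$ and $\alpha\le\frac1{16}$, these inequalities give

$$U\ge f(\bar u)+\tfrac1{16}\|R\|^2\ge\tfrac\alpha2\|e-R\|_*^2+\tfrac\alpha2\|R\|_*^2\ge\tfrac\alpha4\|e\|_*^2. \tag{17}$$

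Strong convexity gives $e^TH\ge f+\frac\alpha2\|e\|_*^2$. Also $w^Te\le w^Tu=w_1^Tx+w_2^Tg$. Hence

$$e^TR\ge U+\tfrac\alpha2\|e\|_*^2-w_1^Tx-\|p\|^2-\tfrac14\|r\|^2. \tag{18}$$

Let $Q=\frac12(\|e_2\|^2-\|e_1\|^2)$. As $s^2+\|B\|^2=1$, the Cauchy–Schwarz inequality gives $2s|Q|+2\|B\|\|e_1\|\|e_2\|\le\|e\|^2$. Thus $2s|Q|\le\|e\|_*^2$. Direct calculation shows that

$$\delta Q=-e^TR-2(e_1-\sigma B^Te_2)^Tp+\tfrac12(\|b\|^2-\|p\|^2).$$

We have $\|e\|_*^2\ge\|e_1-B^Te_2\|^2+s^2\|e_2\|^2$ and $1-\sigma\le s$. So the middle term is at most

$$2\sqrt2\,\|e\|_*\|p\|\le\tfrac{2\alpha}5\|e\|_*^2+\tfrac5\alpha\|p\|^2 .$$

The last term is at most $\frac12\|p\|^2+\|r\|^2$. By (18),

$$\delta Q\le-U-\tfrac\alpha{10}\|e\|_*^2+w_1^Tx+\big(\tfrac5\alpha+\tfrac32\big)\|p\|^2+\tfrac54\|r\|^2. \tag{19}$$

Put $\tau=\alpha s/6$ and $V=U+\tau Q$. Then $\tau|Q|\le\frac\alpha{12}\|e\|_*^2$. From (16), (17), and (19),

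$$V'\le(1-\tau)V,\qquad V\ge\tfrac\alpha6\|e\|_*^2\ge\tfrac{\alpha s^2}{12}\|e\|^2. \tag{20}$$

It remains to bound $V$ at $k=1$. The maps $u\mapsto\bar u$ and $u\mapsto w$ are 1-Lipschitz, so $\|R\|\le2\|e\|$ and $\|u^1-u^0\|\le6\|e^0\|$. At an index where both $w_1^1$ and $x^1$ are positive, $w_1^0$ vanishes and $x^1$ equals $R_1^1$. Hence

$$(w_1^1)^Tx^1\le\|w^1-w^0\|\,\|R^1\|\le C\|e^0\|^2 .$$

Now (18) gives $V^1\le C\|e^0\|^2$. The theorem follows from (20) and $\sqrt{1-\tau}\le1-\tau/2$. $\square$

**Corollary 1.** *Fix $\gamma>0$, let $A$ be the grid matrix, and let $h\to0$.*

(i) *If $\nu=2$ and $0\le d\le h$, then $K_{\rm loc}(h^\gamma)=\Theta\big(h^{-1}\sqrt{\log(1/h)}\big)$.*

(ii) *If $\nu=2$ and $d\in(0,1]$ is fixed, or if $\nu=3$ and $0\le d\le1$, then $K_{\rm loc}(h^\gamma)$ and $K_{\rm glob}(h^\gamma)$ are both $\Theta(h^{-1}\log(1/h))$. Iteration (2) attains this order.*

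*Proof.* In red–black order, the grid matrix has the form in Theorem 4, with $a=2\nu$ and $s=\sin\pi h$. Combine Theorem 2 with Theorems 3 and 4. $\square$

## 5. Conclusions

Within the class (3), no choice of splittings makes the worst-case iteration count independent of the mesh, even for the linear obstacle problem. For the five-point matrix and the slope bound $d=1$ used in [5], a suitable one-step AOR iteration already has the optimal order at accuracies $h^\gamma$. Two-step versions can improve on it only by a constant factor. For small slopes in the plane, a multistage scheme gains a factor $\sqrt{\log(1/h)}$ locally, and this gain is optimal.

The results are asymptotic, and the constants have not been optimized. The scheme of Theorem 3 is intended to prove sharpness rather than to serve as a practical solver. Two questions remain open in the plane: whether the gain is possible globally, and what the exact order is when $h\ll d\ll1$. In both cases, our upper and lower bounds differ by at most a factor of order $\sqrt{\log(1/h)}$.

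## Data Availability

No data or numerical experiments were used.
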